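# Optimal Rates of Gradient-based Active Learning for Global Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

When a simulator can be run only a few times, its sensitivity indices are computed from a Gaussian process surrogate, and look-ahead acquisition functions are used to choose the runs. We determine what these methods achieve with the Matérn-5/2 kernel and noise-free evaluations on $[0,1]^d$, $d\ge2$. The smallest mean squared error attainable for the derivative-based global sensitivity measures (DGSM) with $n$ runs is of order $n^{-1-5/d}$. Every Latin hypercube design misses this rate by a factor of order at least $n^{1/d}$. The global gradient criterion of Lambert, Helbert and Lauvernet, evaluated with exact integrals, is optimal for the sum of the DGSMs, up to a constant that does not depend on the function. However, it is not rate optimal for any individual DGSM, and for Sobol' partial variances it is worse than a regular grid by the factor $n^{5/(4d(d+3))+o(1)}$. The cause is that it undersamples the zero set of the Laplacian of the model. Removing the covariances between different DGSMs repairs the criterion: the resulting greedy design attains the optimal rate for all DGSMs and all Sobol' partial variances at once.

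## 1 Introduction

Global sensitivity analysis asks which inputs of a numerical model drive its output. Sobol' indices [11] and DGSMs [12] answer this question through integrals of the model and of its derivatives. For an expensive code, these integrals are computed on a Gaussian process (GP) surrogate [4], so their accuracy depends on where the code has been run.

Several active learning methods address this choice. Wycoff, Binois and Wild [15] reduce the uncertainty on the active subspace matrix. Belakaria et al. [2] add up local criteria, one for each partial derivative. Lambert, Helbert and Lauvernet [10] argue that a criterion should be global and should keep the correlations between partial derivatives. They propose `GlobalGradVarRed`, which reduces the posterior variance of the sum of the DGSMs. The support for these methods is numerical. We know of no convergence rate for any of them, and of no proof that they improve on space-filling designs.

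The global criteria are Stepwise Uncertainty Reduction strategies. Bect, Bachoc and Ginsbourger [1] established consistency results for this class, and identified convergence rates as the missing argument for preferring it to non-sequential designs. The closest rate result is due to Karvonen and Santin [8], who prove that sequential Bayesian quadrature attains the optimal Sobolev rate for the integral against a fixed positive doubling measure. A DGSM is a nonlinear functional. Its linearization is a signed measure that changes with each observation and has a singular part on the boundary. Moreover, one design has to serve several indices.

We prove that the one-step rule is nevertheless optimal, up to a constant, for the quantity it targets, even against designs chosen with knowledge of the function. We then show that the sum of the DGSMs is the wrong target. The covariances between indices make the criterion nearly blind along a hypersurface, which costs a power of $n$. Finally, we show that dropping these covariances gives a design that is rate optimal for all the indices.

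Section 2 recalls GP regression, and Section 3 defines the indices and the criteria. The results are stated in Section 4 and applied to the Ishigami function in Section 5. Proofs are in the appendices.

## 2 Background on Gaussian process regression

Throughout, $\mathcal X=[0,1]^d$ with $d\ge2$, and $s=(d+5)/2$. The model $f$ is observed without noise.

### 2.1 Gaussian processes

The prior is the centered GP with Matérn-5/2 kernel, fixed variance and fixed length scales $\theta_1,\dots,\theta_d$. Its reproducing kernel Hilbert space $H$ on $\mathbb R^d$ is the Sobolev space $H^s(\mathbb R^d)$, which embeds in $C^{2,1/2}(\mathbb R^d)$. The inner product is $\langle u,v\rangle=(Lu,v)$, where $(\cdot,\cdot)$ is the $L^2$ pairing and $L$ is the Fourier multiplier with symbol proportional to $(5+\sum_i\theta_i^2\xi_i^2)^s$. We write $\|\cdot\|$ for the norm of $H$.

A design is a sequence of distinct points $x_1,x_2,\dots$ of $\mathcal X$, and $X_n=\{x_1,\dots,x_n\}$. Let $\mu_n$, $\mathsf k_n$ and $\sigma_n^2$ be the posterior mean, covariance and variance. Then $\mathsf k_n$ is the reproducing kernel of
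$$H_n=\{u\in H: u=0\text{ on }X_n\}.$$
For $x\notin X_n$, set $u_{n,x}=\mathsf k_n(x,\cdot)/\sigma_n(x)$. This is a unit vector of $H_n$, and $\langle v,u_{n,x}\rangle=v(x)/\sigma_n(x)$ for $v\in H_n$. In particular, the functions $u_n=u_{n,x_{n+1}}$ are orthonormal.

We consider two frameworks.

* **(B)** $f$ is drawn from the prior. Each $x_{n+1}$ is measurable with respect to the $\sigma$-field $\mathcal F_n$ generated by the first $n$ observations and by any randomization independent of $f$. The usual posterior formulas remain valid for such designs [1, Section 2].
* **(F)** $f$ is a fixed element of $H$. The posterior quantities are defined by the same formulas, and the design may depend on $f$ in any way.

### 2.2 Quadratic functionals of a Gaussian process

Let $Q(f)=B(f,f)$, with $B$ symmetric, bilinear and continuous on $H^1(\mathcal X)$. We write $\|\cdot\|_n$ for the norm of a linear form on $H_n$, and for the Hilbert–Schmidt norm of a bilinear form on $H_n$.

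Under the posterior, $f=\mu_n+\sum_i\xi_ie_i$, where $(e_i)$ is an orthonormal basis of $H_n$ and the $\xi_i$ are independent standard Gaussian variables. Hence
$$\mathrm{Var}_n(Q)=4\|B(\mu_n,\cdot)\|_n^2+2\|B\|_n^2. \tag{1}$$
If $e_1=u_{n,x}$, observing $f(x)$ amounts to observing $\xi_1$. By the law of total variance, the expected variance reduction is
$$4B(\mu_n,u_{n,x})^2+2B(u_{n,x},u_{n,x})^2; \tag{2}$$
see also [15]. In framework (B), the risk $\mathcal R_n(Q)=\mathbb E\,\mathrm{Var}_n(Q)$ is the mean squared error of $\mathbb E[Q(f)\mid\mathcal F_n]$. No estimator based on the same data does better.

## 3 Derivative-based active learning

### 3.1 Sensitivity measures

The inputs have a smooth positive density $\rho$ on $\mathcal X$. For a symmetric matrix $A$, let
$$Q_A(f)=\int_{\mathcal X}\nabla f^\top A\,\nabla f\;\rho .$$
The DGSMs $D_k=\int(\partial_kf)^2\rho$ and their sum $D=\sum_kD_k$ are of this form.

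Whenever Sobol' indices are mentioned, the inputs are assumed independent. For nonempty $I\subset\{1,\dots,d\}$, let $E_I$ be the average over the inputs in $I$, and define the partial variance
$$P_I(f)=\int_{\mathcal X}(f-E_If)^2\rho .$$
The total Sobol' index of $I$ is $P_I/P_{\{1,\dots,d\}}$, and the other Sobol' indices are linear combinations of these ratios.

For each of these functionals $Q$, the bilinear form can be written
$$B(v,u)=\int_{\mathcal X}w_Q[v]\,u+\int_{\partial\mathcal X}g_Q[v]\,u. \tag{3}$$
For $Q_A$, Green's formula gives $w_Q[v]=-\operatorname{div}(\rho A\nabla v)$ and $g_Q[v]=\rho\,\mathbf n^\top A\nabla v$, with $\mathbf n$ the outer normal. For $P_I$, we have $w_Q[v]=\rho\,(v-E_Iv)$ and $g_Q=0$. With uniform inputs, $w_{D_k}[f]=-\partial_k^2f$ and $w_D[f]=-\Delta f$.

### 3.2 Acquisition functions and active learning loop

Fix symmetric matrices $A_1,\dots,A_J$ whose span contains the identity. Write $Q_j=Q_{A_j}$, with bilinear forms $B_j$, and set
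$$U_n=\sum_j\mathrm{Var}_n(Q_j),\qquad \alpha_n(x)=\sum_j\Big(4B_j(\mu_n,u_{n,x})^2+2B_j(u_{n,x},u_{n,x})^2\Big).$$
Let $G_n=\sup_{\mathcal X\setminus X_n}\alpha_n$. Given $\kappa\in(0,1]$ and any initial design of size $n_0\ge1$, a design is *greedy* if
$$\alpha_n(x_{n+1})\ge\kappa\,G_n\qquad(n\ge n_0).$$
Thus the acquisition function need only be maximized up to a constant factor. Two cases are central.

* The **summed criterion** has $U_n=\mathrm{Var}_n(D)$. It is the limit of `GlobalGradVarRed` [10], suitably normalized, as the numbers of integration points and of fantasies tend to infinity. It is also the Trace criterion of [15].
* The **separate criterion** has $U_n=\sum_k\mathrm{Var}_n(D_k)$. It keeps the covariances between locations and drops those between different indices. It is a global version of the coordinatewise criteria of [2], and a diagonal analogue of the matrix variance criteria of [15].

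## 4 Convergence rates of gradient-based active learning

### 4.1 Optimality for the targeted quantity

Set
$$p=\frac{2d}{2d+5},\qquad W=\Big(\sum_jw_{Q_j}[f]^2\Big)^{1/2},\qquad \|W\|_p=\Big(\int_{\mathcal X}W^p\Big)^{1/p}.$$

**Theorem 4.1.** *There are constants $c,C>0$, depending only on $d$, the kernel, $\rho$, the $A_j$ and $\kappa$, such that the following holds in (F), and almost surely in (B).*

*(a) Every design satisfies $\liminf_n n^{1+5/d}\,U_n\ge c\|W\|_p^2$.*

*(b) Every greedy design satisfies $\limsup_n n^{1+5/d}\,U_n\le C\|W\|_p^2$.*

*Moreover, in (B), every greedy design satisfies $\mathbb E\,U_n\le Cn^{-1-5/d}$ for $n\ge4n_0$.*

The proof is given in Appendix B. In (F), part (b) also controls the actual error, because (1) gives
$$|Q_j(f)-Q_j(\mu_n)|\le(\|f\|+\|f\|^2)\,U_n^{1/2}.$$

### 4.2 Comparison with space-filling designs

Let $\delta_n(y)=\operatorname{dist}(y,X_n)$ and $h_n=\max_{\mathcal X}\delta_n$.

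**Proposition 4.2.** *In (B), let $Q$ be one of $D$, $D_k$, $P_I$. The constants below do not depend on $n$, and depend on the design only through $C_0$.*

*(a) Every design has $\mathcal R_n(Q)\ge cn^{-(d+5)/d}$.*

*(b) If at most $C_0n^{1-1/d}$ points of $X_n$ lie within $n^{-1/d}$ of $\partial\mathcal X$, then $\mathcal R_n(D)$ and $\mathcal R_n(D_k)$ are at least $cn^{-(d+4)/d}$. This applies to every Latin hypercube.*

*(c) If $h_n\le C_0n^{-1/d}$, then $\mathcal R_n(D)$ and $\mathcal R_n(D_k)$ are at most $Cn^{-(d+4)/d}$, and $\mathcal R_n(P_I)\le Cn^{-(d+5)/d}$.*

The proof is given in Appendix B. The loss in (b) comes from the boundary term of (3), and part (b) makes no claim about non-adaptive designs that are refined on the boundary.

### 4.3 The summed and the separate criteria

**Theorem 4.3.** *Consider a greedy design for the summed criterion, and set*
$$\gamma=\frac5{4(d+3)},\qquad\gamma'=\frac{d+5}{2(d+3)}<1 .$$

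*(a) In (B), for $Q=P_I$, and for $Q=D_k$ if $d$ is odd,*
$$\mathcal R_n(Q)=n^{-(d+5-\gamma)/d+o(1)}.$$

*(b) In (B), if $d$ is even,*
$$n^{-(d+5-\gamma)/d-o(1)}\le\mathcal R_n(D_k)=O\big(n^{-(d+5-\gamma')/d}\big).$$

*(c) In (F), let $f$ be smooth and let $Q$ be $D_k$ or $P_I$. Suppose that $w_D[f]=0$, $\nabla w_D[f]\neq0$ and $w_Q[f]\ne0$ at some interior point. Then $\mathrm{Var}_n(Q)\ge n^{-(d+5-\gamma)/d-o(1)}$.*

**Theorem 4.4.** *In (B), every greedy design for the separate criterion satisfies $\mathcal R_n(Q)=O(n^{-(d+5)/d})$ for $Q=D$, for every $D_k$ and for every $P_I$.*

The upper bounds are proved in Appendix C and the lower bounds in Appendix D. The table summarizes the results. An entry $a$ means a risk $n^{-(d+5-a)/d+o(1)}$, so that $0$ is optimal.

| Design | Sum $D$ | Each $D_k$ | Each $P_I$ |
|---|---|---|---|
| Regular grid | $1$ | $1$ | $0$ |
| Summed criterion | $0$ | $\gamma$ for odd $d$; between $\gamma$ and $\gamma'$ for even $d$ | $\gamma$ |
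| Separate criterion | $0$ | $0$ | $0$ |

**Remark 4.5.** The following heuristic, which the proofs do not use, explains $\gamma$. With uniform inputs, a new point in a hole of radius $h$ has a summed gain of about $(\Delta f)^2h^{2d+5}+h^{2d+6}$. The greedy rule levels these gains at $n^{-(2d+5)/d}$. It therefore leaves holes of radius $b$, where $b^{2d+6}=n^{-(2d+5)/d}$, throughout the band $|\Delta f|\le b^{1/2}$. There the second derivatives cancel in the sum, although they do not vanish individually. The band contributes $b^{1/2}b^{d+5}=n^{-(d+5-\gamma)/d}$ to the variance of each index. The separate criterion leaves such holes only where all the $\partial_k^2f$ are small together.

## 5 Application on a test function

Consider the Ishigami function used in [10],
$$f(x)=\sin x_1+7\sin^2x_2+0.05\,x_3^4\sin x_1,$$
with uniform inputs on $[-\pi,\pi]^3$. After rescaling to $\mathcal X$ and multiplying by a cutoff outside $\mathcal X$, it belongs to $H$.

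At $x_1=\pi/2$, $x_3=1$ and $14\cos2x_2=0.45$, the three pure second derivatives are $-1.05$, $0.45$ and $0.6$. Their sum is zero, and $\partial_2\Delta f=-28\sin2x_2\neq0$. By Theorem 4.3(c), the summed criterion leaves $\mathrm{Var}_n(D_k)\ge n^{-8/3+5/72-o(1)}$ for $k=1,2,3$. By Theorem 4.1, the separate criterion gives $O(n^{-8/3})$.

## 6 Conclusion

Global look-ahead criteria improve on Latin hypercubes by a power of the budget when estimating DGSMs. To be rate optimal for the individual indices, the criterion should add their variances instead of taking the variance of their sum. It is then rate optimal for Sobol' partial variances as well, although it does not target them.

These results are asymptotic, and the loss of the summed criterion grows slowly with $n$. They assume fixed hyperparameters and exact integrals in the criterion. The exact exponent in Theorem 4.3(b) remains open.

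## Appendix A. Geometry of a design

Fix $\beta\in[2/5,1/2)$, with $\beta=2/5$ unless stated otherwise. Constants $c,C$ may change from line to line. They depend only on $\beta$ and on the parameters listed in Theorem 4.1. We write $\|\cdot\|_{2,\beta}$ for the norm of $C^{2,\beta}(\mathcal X)$ and $O(z,r)$ for an open ball. A ball is *empty* if it contains no point of $X_n$.

We use three classical results.

* **Bramble–Hilbert lemma [5].** On the unit cube, every $u\in H^s$ is within $C|u|_{H^s}$, in the $H^s$ norm, of a polynomial of degree $<s$. Here $|u|_{H^s}$ is the Sobolev–Slobodeckij seminorm.
* **Extension [13, Ch. VI].** There is an extension operator $\mathcal E$ from $\mathcal X$ to $\mathbb R^d$ that is bounded on $H^t$ for every integer $t\ge0$, hence for every $t\ge0$ by interpolation.
* **Pseudodifferential calculus [14, Ch. VI].** An operator with symbol in $S^m_{1,0}$ maps $H^t$ to $H^{t-m}$. Its commutator with multiplication by a bounded smooth function with bounded derivatives has order $m-1$. If $m>0$, its kernel is $O(|y-z|^{-d-m})$ off the diagonal.

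The operator $L$ has order $2s=d+5$. It is a differential operator when $d$ is odd.

### A.1 Cells

The next lemma is a dyadic version of the decomposition of Krieg and Sonnleitner [9].

**Lemma A.1.** *The cube $\mathcal X$ can be partitioned into at most $n$ cubes $T$ of sides $h_T$, called cells, carrying seminorms with $\sum_T|u|_T^2\le C\|u\|^2$, such that:*

*(i) Each $T$ contains a design point and an empty ball of radius $ch_T$. Hence $h_T\le Ch_n$, $\delta_n\le Ch_T$ on $T$, and $\int_T\delta_n^{d+5}\asymp h_T^{2d+5}$.*

*(ii) For $u\in H_n$,*
$$\|\nabla^iu\|_{L^\infty(T)}\le Ch_T^{5/2-i}|u|_T\quad(i\le2),\qquad\|\nabla^iu\|_{L^2(T)}\le Ch_T^{s-i}|u|_T\quad(i\le s).$$

*(iii) If $v\in C^{2,\beta}(\mathcal X)$ vanishes on $X_n$, then $\|\nabla^iv\|_\infty\le Ch_n^{2+\beta-i}\|v\|_{2,\beta}$ for $i\le2$.*

*Proof.* Call a dyadic cube $T$ *full* if $X_n$ meets each of its $2^{m_0d}$ equal closed subcubes. By Markov's inequality for polynomials, we can fix $m_0\ge2$ so that $\max_T|q|\le2\max_{X_n\cap T}|q|$ whenever $T$ is full and $\deg q<s$.

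If $\mathcal X$ is not full, then $h_n\ge c$, and the single cell $\mathcal X$ with $|u|_T=\|u\|$ works.

Otherwise, split a cube whenever all its $2^d$ children are full. The process stops because $X_n$ is finite. Each final cell is full, so its interior contains a design point. It also has a child that is not full, which provides the empty ball.

Let $|u|_T$ be the $H^s$ seminorm on $T$, and rescale $T$ to the unit cube. Since $u$ vanishes on $X_n$ and $H^s(T)\subset C^2(T)$, the Bramble–Hilbert polynomial is bounded by $C|u|_T$ on $X_n\cap T$, hence on $T$. Thus $\|u\|_{H^s(T)}\le C|u|_T$, and scaling back gives (ii). The same argument with a second-order Taylor polynomial gives (iii). ∎

By (ii), every $u\in H_n$ satisfies
$$\|u\|_{L^2(\mathcal X)}+h_n\|\nabla u\|_{L^2(\mathcal X)}+h_n^{1/2}\|u\|_{L^2(\partial\mathcal X)}\le Ch_n^s\|u\|. \tag{4}$$
Unit vectors of $H_n$ are $Ch_n^{3/2}$-Lipschitz on $\mathcal X$, and
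$$\sigma_n\le Ch_T^{5/2}\ \text{ on }T,\qquad\sigma_n\le Ch_n^{3/2}\delta_n\ \text{ on }\mathcal X. \tag{5}$$
For an orthonormal family $(e_i)$ of $H_n$, Bessel's inequality gives
$$\sum_ie_i^2\le Ch_n^5,\qquad\sum_i|\nabla e_i|^2\le Ch_n^3\qquad\text{on }\mathcal X. \tag{6}$$
For a basis, $\|B\|_n^2=\sum_i\|B(e_i,\cdot)\|_n^2$. Hence (4) and (6) yield
$$\|B\|_n^2\le Ch_n^{d+6}\ \text{ for }Q_A,\qquad\|B\|_n^2\le Ch_n^{d+10}\ \text{ for }P_I. \tag{7}$$

### A.2 Linear forms

Fix a smooth radial $\phi\ge0$ supported in $O(0,1)$, with $\phi(0)=1$. For $r\le\sqrt d$, let $\phi_{z,r}=r^{5/2}\phi((\cdot-z)/r)$. For disjoint balls $O(z_i,r_i)$,
$$\Big\|\sum_ic_i\phi_{z_i,r_i}\Big\|_{H^t}^2\le C\sum_ic_i^2r_i^{2s-2t}$$
holds for integers $0\le t\le\lceil s\rceil$, hence for $t=s$ by interpolation. If the balls are also empty, duality gives, for every bounded linear form $\ell$,
$$\sum_i\ell(\phi_{z_i,r_i})^2\le C\|\ell\|_n^2. \tag{8}$$

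**Lemma A.2.** *Let $\ell(u)=\int_{\mathcal X}wu+\int_{\partial\mathcal X}gu$, where $\|w\|_{C^\beta}\le M$ and $g$ is $M$-Lipschitz on each face. Then*
$$\sum_T\big(\sup_T|w|-CMh_n^\beta\big)_+^2\,h_T^{2d+5}\le C\|\ell\|_n^2, \tag{9}$$
$$\int_{\partial\mathcal X}g^2\delta_n^{d+4}\le C\|\ell\|_n^2+CM^2h_n^{d+6}. \tag{10}$$
*Moreover, every $u\in H_n$ satisfies*
$$\|u\|_{L^1(\mathcal X)}^2\le C\|u\|^2\int_{\mathcal X}\delta_n^{d+5}. \tag{11}$$

*Proof.* For the empty ball $O(z,r)$ of $T$,
$$|\ell(\phi_{z,r})|\ge ch_T^{d+5/2}\big(\sup_T|w|-CMh_n^\beta\big),$$
so (8) gives (9). Inequality (11) follows from $\|u\|_{L^1(T)}\le Ch_T^{d+5/2}|u|_T$ and Cauchy–Schwarz.

For (10), fix a face $F$. Vitali's lemma gives disjoint balls $O(y_i,r_i)$, with $y_i\in F$ and $r_i=\delta_n(y_i)/10$, whose fivefold enlargements cover $F\setminus X_n$. We have $\sum_ir_i^{d-1}\le C$, and $\delta_n\le15r_i$ on the $i$-th enlargement.

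Moving $y_i$ towards the center of $F$, we find inside $O(y_i,r_i)$ a ball of radius $cr_i$ that is centered on $F$ and meets no other face. Its bump $\phi_i$ satisfies
$$\sup_{F\cap O(y_i,5r_i)}|g|\le Cr_i^{-d-3/2}|\ell(\phi_i)|+CMr_i,$$
where the last term accounts for $w$ and for the oscillation of $g$. Square, multiply by $r_i^{2d+3}$, sum over $i$ and use (8). ∎

**Lemma A.3.** *We have $U_n\ge G_n\ge ch_n^{2d+6}$. Also, $\mathrm{Var}_n(Q)\ge ch_n^{2d+10}$ for $Q\in\{D,D_k,P_I\}$.*

*Proof.* The inequality $U_n\ge G_n$ follows from (1) and (2). Take $x\in\mathcal X$ with $\delta_n(x)=h_n$, and let $u=u_{n,x}$. Then
$$u(x)=\sigma_n(x)\ge\phi_{x,h_n}(x)/\|\phi_{x,h_n}\|\ge ch_n^{5/2}.$$
The function $u$ is $Ch_n^{3/2}$-Lipschitz and vanishes at a design point at distance $h_n$ from $x$. Its values therefore differ by $ch_n^{5/2}$ between two subsets of $\mathcal X\cap O(x,2h_n)$ of volume $ch_n^d$. Poincaré's inequality on this convex set gives $\int_{\mathcal X}|\nabla u|^2\ge ch_n^{d+3}$. Since the identity is in the span of the $A_j$, we obtain $\sum_jB_j(u,u)^2\ge ch_n^{2d+6}$.

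For the last claim, take an empty ball $O(z,r)\subset\mathcal X$ with $r=ch_n$. Let $v=r\,\partial_k\phi_{z,r}$, where $k\in I$ in the case of $P_I$. Then $\|v\|\le C$. Also $B(v,v)\ge ch_n^{d+5}$, which for $P_I$ uses $\int v\,dy_k=0$. Conclude with (1). ∎

## Appendix B. Proofs of Theorem 4.1 and Proposition 4.2

### B.1 Uniform control of the posterior means

**Lemma B.1.** *There is a number $M\ge1$ such that $\|f\|_{2,\beta}\le M$, $\sup_n\|\mu_n\|_{2,\beta}\le M$, and*
$$\sum_{n\ge N}\sum_jB_j(f-\mu_n,u_n)^2\le M^2h_N^{d+5+2\beta}\qquad\text{for all }N\ge1. \tag{12}$$
*In (F), $M\le C(1+\|f\|)$. In (B), $M$ is random, and each of its moments is bounded uniformly over designs.*

*Proof.* In (F), $\|\mu_n\|\le\|f\|$. In (B), the increments of $\nabla^2f$ have variance $O(|y-z|)$, so $\|f\|_{2,\beta}$ has all moments by the theorems of Kolmogorov and Fernique. Jensen's inequality gives $\|\mu_n\|_{2,\beta}\le\mathbb E[\|f\|_{2,\beta}\mid\mathcal F_n]$, and Doob's inequality controls the supremum.

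For (12), write $B_j(f-\mu_n,u_n)=\|B_j(\cdot,u_n)\|_n\,\xi_{n,j}$. In (F), $|\xi_{n,j}|\le\|f\|$. In (B), $\xi_{n,j}$ is standard Gaussian given $\mathcal F_n$ whenever its coefficient is nonzero. The $u_n$ with $n\ge N$ are orthonormal in $H_N$, so (7) gives
$$\sum_{n\ge N}\|B_j(\cdot,u_n)\|_n^2\le\|B_j\|_N^2\le Ch_N^{d+6}.$$
Set $a_{n,j}=h_n^{-d-5-2\beta}\|B_j(\cdot,u_n)\|_n^2$. Group the indices $n$ by the dyadic size of $h_n$. Since $2\beta<1$, we get $\sum a_{n,j}\le C$.

Let $\Xi=\sum a_{n,j}\xi_{n,j}^2$. In (F), $\Xi\le C\|f\|^2$. In (B), Jensen's inequality gives $\Xi^q\le C^{q-1}\sum a_{n,j}|\xi_{n,j}|^{2q}$ for $q\ge1$. This has bounded expectation because $a_{n,j}$ is $\mathcal F_n$-measurable. As $h_n$ is nonincreasing, (12) holds whenever $M^2\ge\Xi$. ∎

From now on, $K$ denotes a quantity of the form $CM^C$ that may change from line to line. In (B), it has all moments. Lemma A.1(iii) and (4) give, for each of our functionals,
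$$\|w_Q[f]-w_Q[\mu_n]\|_\infty\le CMh_n^\beta,\qquad\|B(f-\mu_n,\cdot)\|_n^2\le CM^2h_n^{d+5+2\beta}. \tag{13}$$

### B.2 Bounds valid for all designs

Let $\varphi=(|w_Q[f]|-CMh_n^\beta)_+$ and $\varphi_T=\sup_T\varphi$. By (1), (9) and (13),
$$\mathrm{Var}_n(Q)\ge c\sum_T\varphi_T^2h_T^{2d+5}\ge c\int_{\mathcal X}\varphi^2\delta_n^{d+5}. \tag{14}$$
There are at most $n$ cells, and $\varphi_T^ph_T^d=(\varphi_T^2h_T^{2d+5})^{p/2}$. As in quantization theory [6], Hölder's inequality then gives
$$\mathrm{Var}_n(Q)\ge cn^{-1-5/d}\|\varphi\|_p^2. \tag{15}$$

*Proof of Theorem 4.1(a).* If $h_n\to0$, sum (15) over the $Q_j$ and let $n\to\infty$. Otherwise, $U_n$ is bounded away from zero by Lemma A.3. ∎

*Proof of Proposition 4.2.* (a) The field $w_Q[f]$ is continuous and has nondegenerate Gaussian values, so $\|w_Q[f]\|_p>0$ almost surely. For some $M_0$ independent of the design, the event $\{M\le M_0,\ \|w_Q[f]\|_p\ge1/M_0\}$ has probability at least $1/2$. On this event, use (15) if $h_n$ is below a small constant, and Lemma A.3 otherwise.

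(b) Let $y_0$ be the center of the face $\{y_k=0\}$, and work in the same way on the event $\{M\le M_0,\ |g_Q[f](y_0)|\ge1/M_0\}$. By Lemma A.3, we may assume that $h_n$ is small. Then $|g_Q[\mu_n]|\ge c$ on a fixed patch around $y_0$.

This patch contains the centers of $cr^{1-d}$ disjoint balls of radius $r=\varepsilon n^{-1/d}$. If $\varepsilon$ is small in terms of $C_0$ and $M_0$, at least half of them are empty, and each bump satisfies $|B(\mu_n,\phi_{z,r})|\ge cr^{d+3/2}$. By (8), $\mathrm{Var}_n(Q)\ge cr^{d+4}$.

(c) This follows from (1), (3), (4), (7) and Lemma B.1. ∎

### B.3 A small gain forces a small variance

Set $\tau=(d+5)/(2d+5)$, so that $1/2<\tau\le7/9$. The sequence $U_n$ need not decrease along a run, so we work with the nonincreasing sequence
$$Z_n=\sum_j\|B_j(f,\cdot)\|_n^2+M^2h_n^{d+5+2\beta}.$$
Let $\ell_j=B_j(\mu_n,\cdot)$. By (1), (7) and (13),
$$Z_n\asymp\sum_j\|\ell_j\|_n^2+M^2h_n^{d+5+2\beta},\qquad G_n\le U_n\le CZ_n\le K. \tag{16}$$
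Let $v_j\in H_n$ be the Riesz representer of $\ell_j$. Since $v_j(x)=\sigma_n(x)\,\ell_j(u_{n,x})$,
$$|v_j|\le G_n^{1/2}\sigma_n\quad\text{on }\mathcal X. \tag{17}$$

**Proposition B.2.** *There is $\varepsilon>0$ such that every design satisfies*
$$Z_n\le\big(C\|W\|_p^p+KG_n^\varepsilon\big)\,G_n^\tau .$$

As in [8], the idea is to bound an average of $\sigma_n$ by the residual itself. Here the quadratic term of (2) controls the errors due to sign changes, and it is also needed on the boundary.

*Proof.* Let $w$ and $g$ be the vectors with entries $w_{Q_j}[\mu_n]$ and $g_{Q_j}[\mu_n]$, and let $\omega_T=\sup_T|w|$. By (3) and (17),
$$\sum_j\|\ell_j\|_n^2=\sum_j\ell_j(v_j)\le CG_n^{1/2}\Big(\int_{\mathcal X}|w|\sigma_n+\int_{\partial\mathcal X}|g|\sigma_n\Big).$$

By (9) and (16), $\sum_T\omega_T^2h_T^{2d+5}\le CZ_n$. Let $\Lambda=\sum_T\omega_T^ph_T^d$. By (13), $\Lambda\le\|W\|_p^p+Kh_n^{\beta p}$. From (5) and Hölder's inequality,
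$$\int_{\mathcal X}|w|\sigma_n\le C\sum_T\big(\omega_T^2h_T^{2d+5}\big)^{1-\frac1{2\tau}}\big(\omega_T^ph_T^d\big)^{\frac1{2\tau}}\le CZ_n^{1-\frac1{2\tau}}\Lambda^{\frac1{2\tau}}.$$
On the boundary, (5), (10) and $|g|\le K$ give
$$\int_{\partial\mathcal X}|g|\sigma_n\le Ch_n^{3/2}\Big(\int_{\partial\mathcal X}(|g|\delta_n)^{d+4}\Big)^{\frac1{d+4}}\le Kh_n^{3/2}Z_n^{\frac1{d+4}}.$$

With (16), $Z_n$ is now bounded by a sum of three terms. Solving for $Z_n$ according to which one is largest,
$$Z_n\le C\Lambda G_n^\tau+K\big(h_n^{3/2}G_n^{1/2}\big)^{\frac{d+4}{d+3}}+Kh_n^{d+5+2\beta}.$$
By Lemma A.3, $h_n\le CG_n^{1/(2d+6)}$. The last two terms are therefore at most $KG_n^{\tau_1}$ and $KG_n^{\tau_2}$, where
$$\tau_1=\frac{(2d+9)(d+4)}{4(d+3)^2}=\tau+\frac d{4(d+3)^2(2d+5)},\qquad\tau_2=\frac{d+5+2\beta}{2d+6}=\tau+\frac{2\beta-\tau}{2d+6}.$$
Both exponents exceed $\tau$, since $2\beta\ge4/5>7/9$. As $G_n\le K$, the claim follows. ∎

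### B.4 Proof of Theorem 4.1(b) and of the risk bound

For $N\ge n_0$, let $\Theta_N=\sum_{n\ge N}G_n$. The greedy condition gives
$$\kappa\Theta_N\le\sum_{n\ge N}\sum_j\Big(8B_j(f,u_n)^2+8B_j(f-\mu_n,u_n)^2+2B_j(u_n,u_n)^2\Big)\le CZ_N,$$
where the three sums are bounded by Bessel's inequality, (12) and (7) respectively. In particular, $G_n\to0$.

Suppose that $Z_N\le\Gamma G_N^\tau$ for all $N\ge N_0$, where $N_0\ge n_0$. Then $\Theta_N\le C\Gamma G_N^\tau$, and by convexity
$$\Theta_{N+1}^{1-1/\tau}-\Theta_N^{1-1/\tau}\ge(1/\tau-1)\,\Theta_N^{-1/\tau}G_N\ge c\,\Gamma^{-1/\tau}.$$
For $n\ge4N_0$, summation gives $\Theta_{\lceil n/2\rceil}\le C\Gamma^{2/p}n^{-1-5/d}$. Hence some $m\in[n/2,n]$ satisfies
$$G_m\le C\Gamma^{2/p}n^{-2-5/d},\qquad Z_n\le Z_m\le\Gamma G_m^\tau\le C\Gamma^{2/p}n^{-1-5/d}. \tag{18}$$

By Proposition B.2, any $\Gamma>C\|W\|_p^p$ is admissible when $N_0$ is large. With (16), this proves (b). The choice $\Gamma=K$, $N_0=n_0$ is also admissible, and gives the bound on $\mathbb E\,U_n$. ∎

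## Appendix C. Upper bounds in Theorems 4.3 and 4.4

Define $b=b_n$ by $b^{2d+6}=n^{-(2d+5)/d}$. Then
$$n^{-(d+5)/d}=b^{d+5+\tau}=b^{2(d+3)\tau},\qquad n^{-(d+5-\gamma)/d}=b^{d+11/2},\qquad n^{-(d+5-\gamma')/d}=b^{d+5}.$$
For a greedy design and $n\ge4n_0$, (18) and Lemma A.3 provide an index $m\le n$ with
$$G_m\le Kb^{2d+6},\qquad Z_m\le Kb^{d+5+\tau},\qquad h_n\le h_m\le Kb. \tag{19}$$

### C.1 Local size of the cells

Let $t(y)=\operatorname{dist}(y,\partial\mathcal X)$.

**Lemma C.1.** *For every design, every cell $T$ of $X_n$ and every $y\in T$,*
$$W(y)\le CG_n^{1/2}h_T^{-d-5/2}+Kh_n^\beta+CZ_n^{1/2}t(y)^{-d-5/2}.$$
*The last term can be omitted if $d$ is odd.*

*Proof.* Let $O(z,r)$ be the empty ball of $T$. For a unit vector $u\in H_n$, a Taylor expansion at $z$, Lemma A.1(ii) and the embedding $H\subset C^{2,1/2}$ give $|u(x)|\le C(r+|x-z|)^{5/2}$ on $\mathbb R^d$. The same bound therefore holds for $\sigma_n(x)$. Next,
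$$|L\phi_{z,r}(x)|\le Cr^{d+5/2}(r+|x-z|)^{-2d-5}.$$
This follows from Fourier inversion if $|x-z|\le2r$, and from the kernel bound otherwise.

Now $\ell_j(\phi_{z,r})=\int_{\mathbb R^d}v_j\,L\phi_{z,r}$. Use (17) inside $\mathcal X$, and $|v_j|\le CZ_n^{1/2}\sigma_n$ outside. This gives
$$|\ell_j(\phi_{z,r})|\le Cr^{d+5/2}\big(G_n^{1/2}r^{-d-5/2}+Z_n^{1/2}t(z)^{-d-5/2}\big).$$
For odd $d$, $L$ is local and the exterior contributes nothing. The left side is at least $cr^{d+5/2}(|w_{Q_j}[f](y)|-Kh_n^\beta)$. Finally, $t(y)\le Ct(z)$ because $t(z)\ge r=ch_T$. ∎

Apply the lemma at time $m$ and insert (19):
$$W(y)\le K\Big(b^{1/2}(b/h_T)^{d+5/2}+b^\beta+b^{(d+3)\tau}t(y)^{-d-5/2}\Big). \tag{20}$$
Recall that $\delta_m(y)\le Ch_T\le Kb$ and $d+5=2\tau(d+5/2)$. Considering which term of (20) is largest, we obtain, for $0\le q\le2\tau$ and $0\le q'\le2$,
$$\Big(\frac{\delta_m(y)}b\Big)^{d+5}\le K\left[\Big(\frac{b^{1/2}}{W(y)}\Big)^q+\Big(\frac{b^\beta}{W(y)}\Big)^{q'}+b^\tau\,t(y)^{-\frac{2d+5}{2d+6}}\,W(y)^{-\frac1{d+3}}\right].$$
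The power of $t$ is integrable on $\mathcal X$.

For both criteria, the forms $v\mapsto w_{Q_j}[v](y)$ are linearly independent on $H$. In (B), $W(y)$ is thus the norm of a Gaussian vector of $\mathbb R^J$ whose covariance is invertible and continuous in $y$. By Hölder's inequality,
$$\sup_y\mathbb E\big[KW(y)^{-a}\big]<\infty\qquad(0\le a<J). \tag{21}$$

For the separate criterion, $J=d\ge2$, and we take $q=2\tau<2$ and $q'=\tau/\beta<2$. For the summed criterion, $J=1$, and we take $q=q'=2\beta<1$. This yields
$$\mathbb E\Big[K\int_{\mathcal X}\delta_m^{d+5}\Big]\le\begin{cases}Cb^{d+5+\tau}&\text{(separate)},\\ Cb^{d+5+2\beta^2}&\text{(summed)}.\end{cases} \tag{22}$$

### C.2 Partial variances and proof of Theorem 4.4

By (1), (7), (11) and $\delta_n\le\delta_m$,
$$\mathrm{Var}_n(P_I)\le K\int_{\mathcal X}\delta_m^{d+5}+Kb^{d+10}.$$
The first line of (22) proves Theorem 4.4 for $P_I$. For $D_k$ and $D$, the theorem follows from the risk bound of Theorem 4.1, since $\mathrm{Var}_n(D)\le dU_n$. The second line of (22), with $\beta$ arbitrarily close to $1/2$, gives the upper bound for $P_I$ in Theorem 4.3(a). ∎

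### C.3 Individual DGSMs under the summed criterion

Let $B$ and $B'$ be the bilinear forms of $D$ and $D_k$. By (1), (7) and (13),
$$\mathrm{Var}_n(D_k)\le C\|B'(f,\cdot)\|_m^2+Kb^{d+5+2\beta}.$$
Let $F$ be the union of the faces $\{y_k=0\}$ and $\{y_k=1\}$. Then $g_{D_k}=g_D$ on $F$, and $g_{D_k}=0$ on the other faces. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
$$\chi_a(y)=\prod_{l\ne k}\vartheta(y_l/a)\,\vartheta\big((1-y_l)/a\big).$$

Let $u$ be a unit vector of $H_m$. Suppose that $\chi$ takes values in $[0,1]$ and vanishes on the faces outside $F$, and that $v\in H_m$ equals $\chi u$ on $\mathcal X$ with $\|v\|\le K$. Comparing (3) for $B'(f,u)$ and $B(f,v)$, and using (11), we get
$$B'(f,u)^2\le KZ_m+K\int_{\mathcal X}\delta_m^{d+5}+K\Big(\int_F(1-\chi)|u|\Big)^2. \tag{23}$$

*Any dimension.* Take $\chi=\chi_b$ and $v=\chi\,\mathcal E(u|_{\mathcal X})$. After dilation by $1/b$, the derivatives of $\chi$ are uniformly bounded. Hence, by (4),
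$$\|v\|\le C\big(\|u\|_{H^s(\mathcal X)}+b^{-s}\|u\|_{L^2(\mathcal X)}\big)\le K.$$
On $F$, the support of $1-\chi$ has area at most $Cb$. By (4) and (19), the right side of (23) is at most $Kb^{d+5}$. This proves the upper bound of Theorem 4.3(b).

*Odd dimension.* Here we adapt the width of the cutoff to the cells. Let $(\pi_i)$ be a smooth partition of unity on $\mathcal X$, subordinate to the balls $O_i=O(z_i,Cb)$ with $z_i\in\mathcal X\cap b\mathbb Z^d$, and satisfying $|\nabla^l\pi_i|\le Cb^{-l}$. Let $a_i$ be the largest side of a cell of $X_m$ meeting $O_i$, and take
$$\chi=\sum_i\pi_i\,\chi_{\min(a_i,b)}.$$
On each cell, $|\nabla^l\chi|\le Kh_T^{-l}$ for $l\le s$. Since $s$ is an integer, Leibniz's rule and Lemma A.1(ii) show that $v=\mathcal E(\chi u)$ has $\|v\|\le K$.

On $F$, the function $\pi_i(1-\chi_{\min(a_i,b)})$ vanishes unless $z_i$ is within $Cb$ of a face of dimension $d-2$. These indices form a deterministic set $\mathcal I$ with at most $Cb^{2-d}$ elements. For $i\in\mathcal I$, the support of this function in $F$ has area at most $Ca_ib^{d-2}$, and
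$$\|u\|^2_{L^2(F\cap O_i)}\le Ca_i^{d+4}\sum_{T\cap O_i\ne\emptyset}|u|_T^2 .$$
Each cell meets at most $K$ of the balls. By Cauchy–Schwarz, the last term of (23) is at most $Kb^{d-2}\sum_{i\in\mathcal I}a_i^{d+5}$.

For odd $d$, (20) holds without its last term. With the Hölder continuity of $W$, it gives $W(z_i)\le Kb^\beta(b/a_i)^{d+5/2}$. Therefore
$$(a_i/b)^{d+5}\le K\big(b^\beta/W(z_i)\big)^{2\beta}.$$
Now (19), (21), (22) and (23) yield $\mathcal R_n(D_k)\le Cb^{d+5+2\beta^2}$. Letting $\beta\uparrow1/2$ proves the upper bound in Theorem 4.3(a). ∎

## Appendix D. Lower bounds in Theorem 4.3

A point near the zero set of $w_D[f]$ might be selected for what it reveals about distant regions. We first bound this long-range effect, and then count the points that the design can place there.

### D.1 Localization of one update

The next lemma uses a commutator argument in the spirit of Combes and Thomas [3]. Related decay estimates for Lagrange functions appear in [7].

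**Lemma D.1.** *Let $\mathcal X''$ be a closed cube in the interior of $\mathcal X$. For $x\in\mathcal X''\setminus X_n$, $u=u_{n,x}$ and any integer $0\le j\le s$,*
$$\int_{\mathcal X}|y-x|^{2j}\big(u^2+h_n^2|\nabla u|^2\big)\,dy\le Ch_n^{2s+2j},\qquad\|u\|_{L^2(\partial\mathcal X)}\le Ch_n^{d+4}.$$
*Here $C$ may also depend on $\mathcal X''$.*

*Proof.* Fix smooth cutoffs $\zeta,\tilde\zeta$ supported in the interior of $\mathcal X$, with $\zeta=1$ on $\mathcal X''$ and $\tilde\zeta=1$ on the support of $\zeta$. Let $\psi$ be one of the functions $1-\zeta(y)$ and $\zeta(y)(y_l-x_l)$, $l\le d$. Define $L_0=L$ and $L_{i+1}=\psi L_i-L_i\psi$. Then $L_i$ has order $2s-i$, with bounds uniform in $x$. We claim that
$$|(L_iv,v')|\le Ch_n^i\|v\|\|v'\|\qquad(v,v'\in H_n,\ 1\le i\le s). \tag{24}$$

Split $v=\tilde\zeta v+(1-\tilde\zeta)v$, and likewise $v'$. The pairing of the two outer parts is zero, because $\psi$ multiplies both by the same constant. For an inner part, (4) and interpolation give $\|\tilde\zeta v\|_{H^{s-i}}\le Ch_n^i\|v\|$. Since $L_i$ maps $H^{s-i}$ to $H^{-s}$ and $H^s$ to $H^{i-s}$, the three remaining pairings satisfy (24).

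Let $j\ge1$. We have $\psi^jL=\sum_{i=0}^j\binom jiL_i\psi^{j-i}$. The function $\psi^{2j}u$ belongs to $H_n$ and vanishes at $x$, so
$$0=\langle u,\psi^{2j}u\rangle=\|\psi^ju\|^2+\sum_{i=1}^j\binom ji\big(L_i\psi^{j-i}u,\psi^ju\big).$$
By (24) and induction, $\|\psi^ju\|\le Ch_n^j$.

Apply (4) to $\psi^ju$ and $\psi^{j-1}u$. Since $\max_\psi|\psi(y)|\ge c|y-x|$ on $\mathcal X$, the first bound follows. For the second, take $\psi=1-\zeta$ and $j=\lfloor s\rfloor\ge s-1/2$. ∎

### D.2 Few points fall near the zero set

Consider a greedy design for the summed criterion, with bilinear form $B$. Fix a closed cube $\mathcal X'$ in the interior of $\mathcal X$.

**Lemma D.2.** *Assume that $W=|w_D[f]|$ is not identically zero, and let $\eta>0$. In (F), and almost surely in (B), the following holds for all large $n$. If $z\in\mathcal X'$ and $W(z)\le b_n^{1/2}$, then $O(z,b_n)$ contains at most $n^\eta$ points of $X_n$.*

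*Proof.* In this proof, constants may depend on $f$, on the run and on $\mathcal X'$, but not on $z$ or on the time. By Theorem 4.1(a), (16) and Proposition B.2, $cl^{-1-5/d}\le U_l\le CG_l^\tau$ for large $l$. Thus $G_l\ge cb_l^{2d+6}$.

Fix a large $N$, write $b=b_N$, and suppose that $W(z)\le b^{1/2}$. We count the times $l\in[N,2N)$ at which $x_{l+1}\in O(z,b)$. Recall that $h_l\le h_N\le Cb$. Set
$$\varpi(y)=1+\frac{|y-z|}b,\qquad\nu_l=b^{-2s}\big(u_l^2+b^2|\nabla u_l|^2\big),\qquad\Phi_l=\int_{\mathcal X}\varpi^{d+2}\nu_l .$$
At such a time, apply Lemma D.1 on a cube slightly larger than $\mathcal X'$. Since $2\lfloor s\rfloor\ge d+4$, it gives
$$\int_{\mathcal X}\varpi^{d+4}\nu_l\le C. \tag{25}$$

By (13) and Hölder continuity, $|w_D[\mu_l]|\le Cb^\beta\varpi^{1/2}$. Also $\int\varpi^{-d-1}\le Cb^d$. Hence (3), Cauchy–Schwarz and the boundary estimate of Lemma D.1 give
$$|B(\mu_l,u_l)|\le Cb^{d+5/2+\beta}\Phi_l^{1/2}+Cb^{d+4}.$$
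Moreover, $B(u_l,u_l)\le Cb^{d+3}\Phi_l\le Cb^{d+3}\Phi_l^{1/2}$. The greedy condition requires $|B(\mu_l,u_l)|+B(u_l,u_l)\ge cb^{d+3}$. Therefore $\Phi_l\ge cb^{1-2\beta}$.

Let $R=C_1b^{\beta-1/2}$ with $C_1$ large. By (25), the region $\{\varpi>R\}$ contributes at most $CR^{-2}\le\Phi_l/2$ to $\Phi_l$. Thus each counted time satisfies
$$\int_{\mathcal X\cap\{\varpi\le R\}}\nu_l\ge cR^{-d-4}.$$
On the other hand, the $u_l$ with $l\ge N$ are orthonormal in $H_N$. By (6), $\sum_l\nu_l\le Cb^{-d}$ on $\mathcal X$, so these integrals add up to at most $CR^d$. The number of counted times is therefore at most $CR^{2d+4}$. This is at most $CN^{\eta/2}$ if $\beta$ is close enough to $1/2$.

Finally, $b_N\ge b_n$ for $N\le n$. If $W(z)\le b_n^{1/2}$, the count thus applies to every sufficiently large dyadic $N\le n$. Summing over these blocks, and adding the bounded number of earlier points, proves the lemma. ∎

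### D.3 End of the proof

Let $Q$ be $D_k$ or $P_I$. For $a>0$, set
$$\mathcal N(\varepsilon)=\{z\in\mathcal X':W(z)\le\varepsilon,\ |w_Q[f](z)|\ge a\}.$$
Write $b=b_n$, and let $z\in\mathcal N(b^{1/2})$ with $n$ large. By Lemma D.2 and a volume comparison, $\delta_n\ge cbn^{-\eta/d}$ on at least half of $O(z,b/2)$. The function $\varphi$ of (14) is at least $a/2$ on this ball. Hence
$$b^{-d}\int_{O(z,b/2)}\varphi^2\delta_n^{d+5}\ge ca^2\,b^{d+5}\,n^{-\eta(d+5)/d}.$$
Integrate over $z$, and use Fubini's theorem and (14). After renaming $\eta$, we obtain, for every $\eta>0$ and all large $n$,
$$\mathrm{Var}_n(Q)\ge n^{-\eta}\,b^{d+5}\,|\mathcal N(b^{1/2})|, \tag{26}$$
where $|\cdot|$ denotes volume.

*Framework (F).* Choose $\mathcal X'$ around the given point, and $a$ small. The implicit function theorem gives $|\mathcal N(\varepsilon)|\ge c\varepsilon$ for small $\varepsilon$. Since $b^{d+11/2}=n^{-(d+5-\gamma)/d}$, this proves Theorem 4.3(c).

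*Framework (B).* Take $a=1$. The forms $v\mapsto w_D[v](z)$ and $v\mapsto w_Q[v](z)$ are linearly independent. For $Q=D_k$, this holds because $d\ge2$. For $Q=P_I$, the first is a distribution of order two and the second is a nonzero measure. The corresponding Gaussian pair is therefore nondegenerate, uniformly on $\mathcal X'$, and $\mathbb E|\mathcal N(\varepsilon)|\ge c\varepsilon$ for $\varepsilon\le1$.

For distinct $y,z\in\mathcal X'$, let $r=|y-z|$ and $v=r^{5/2}\phi_0((\cdot-y)/r)$. Here $\phi_0$ is smooth, supported in $O(0,1)$ and equal to $|x|^2$ near the origin. Then
$$\|v\|\le C,\qquad w_D[v](z)=0,\qquad|w_D[v](y)|\ge cr^{1/2}.$$
The conditional variance of $w_D[f](y)$ given $w_D[f](z)$ is thus at least $cr$. It follows that
$$\mathbb E|\mathcal N(\varepsilon)|^2\le C\varepsilon^2\iint_{\mathcal X'\times\mathcal X'}|y-z|^{-1/2}\,dy\,dz\le C\varepsilon^2 .$$
By the Paley–Zygmund inequality, $\mathbb P(|\mathcal N(\varepsilon)|\ge c\varepsilon)\ge c$, uniformly in $\varepsilon\le1$.

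Almost surely $W$ is not identically zero, so the probability of (26) tends to one. Therefore, for every $\eta>0$ and all large $n$,
$$\mathcal R_n(Q)\ge cn^{-\eta}\,b^{d+11/2}=cn^{-(d+5-\gamma)/d-\eta}.$$
This gives the lower bounds in (a) and (b), and completes the proof of Theorem 4.3. ∎
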